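# Non-existence of symmetrizing transformations for the multinomial distribution and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ouimet (2021), the multinomial probabilities are expanded around a normal density on $\mathbb R^d$, and the expansion yields a bound of order $N^{-1/2}$ on the Le Cam distance between the corresponding experiments. For the binomial distribution ($d=1$), the leading cubic term of the expansion is removed by a classical change of variable. In this paper, we ask whether this can be done for $d\ge2$, and we prove that it cannot, even locally. The known curvature obstruction does not decide the question, because only the totally symmetric part of a connection is required to vanish. As an application, we show that for every $d\ge 2$ the Le Cam distance from the multinomial experiment to the class of *all* normal experiments on $\mathbb R^d$ has exact order $N^{-1/2}$. The means and covariances may depend on the parameter and on $N$ in an arbitrary way.

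## 1. Introduction

For $p$ in the open simplex $\mathcal S:=\{p\in(0,1)^{d+1}:\sum_ip_i=1\}$, the $\mathrm{Multinomial}(N,p)$ distribution gives the mass $p_N(k)=N!\prod_i p_i^{k_i}/k_i!$ to each $k\in\mathbb N_0^{d+1}$ with $\sum_i k_i=N$. When $k/N$ stays in a compact subset of $\mathcal S$, Stirling's formula yields
$$p_N(k)=\frac{\exp\{-N\,\mathrm{KL}(k/N\,\|\,p)\}}{\sqrt{(2\pi N)^d\prod_i (k_i/N)}}\,\{1+O(N^{-1})\},\qquad \mathrm{KL}(p'\|p):=\sum_ip_i'\log\frac{p_i'}{p_i}.\tag{1.1}$$

We multiply vectors of $\mathbb R^{d+1}$ coordinatewise, and write
$$\mathsf Ef:=\sum_ip_if_i,\qquad \langle f,h\rangle:=\mathsf E[fh],\qquad |f|^2:=\langle f,f\rangle,\qquad \Pi f:=f-\mathsf Ef .$$
A tangent vector $\dot p$ is identified with its score $x=\dot p/p\in V_p:=\{x:\mathsf Ex=0\}$, and $\partial_x$ is the derivative in that direction. The Fisher metric $|x|^2$ makes $\mathcal S$ an open subset of a sphere. We also set $T(x):=\mathsf E[x^3]$.

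A *chart* is a diffeomorphism $\mu$ from an open subset of $\mathcal S$ onto an open subset of $\mathbb R^d$. A vector field is *constant* if its image under $d\mu$ is constant. Let $\mu$ be smooth, and let $x$ be the constant field with $d\mu(x)=\sqrt N\{\mu(k/N)-\mu(p)\}$. For bounded $x$, a Taylor expansion in (1.1) gives
$$p_N(k)=\frac{e^{-|x|^2/2}}{\sqrt{(2\pi N)^dp_1\cdots p_{d+1}}}\Big\{1-\frac{\sum_ix_i+S(x)}{2\sqrt N}+O(N^{-1})\Big\},\tag{1.2}$$
where
$$S(x):=\big\langle x,\partial_xx+\tfrac23x^2\big\rangle=\tfrac12\partial_x|x|^2+\tfrac16T(x)=\tfrac92\sum_i\partial_x(p_i^{1/3})\,\partial_x^2(p_i^{2/3}).\tag{1.3}$$

The linear term in (1.2) can be absorbed by moving the center of the normal density. The cubic form $S$ is the skewness, and it can only be changed by changing the chart. We call a $C^2$ chart *symmetrizing* if $S\equiv0$. Our goal is to decide when such a chart exists. The consequences for normal experiments are given in Section 3.

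**Remark.** The dimension $d$ is fixed throughout. Constants may depend on $d$ and on the fixed parameter region under discussion. Matrices and tensors carry the Hilbert–Schmidt norm, and "smooth" means $C^\infty$.

## 2. Main result

For $\mu(p)=(p_1,\dots,p_d)$ we have $S=-T/3$, and (1.2) is the first-order part of the local limit theorem of Siotani & Fujikoshi (1984) and Ouimet (2021). For $d=1$, the chart
$$\mu(p)=\int_0^{p_1}\{s(1-s)\}^{-1/3}\,ds\tag{2.1}$$
is symmetrizing, see e.g. Cox & Snell (1968) and Borges (1970). It is the binomial analogue of the $2/3$ power of Anscombe (1953) for Poisson data.

In higher dimensions, Holland (1973) showed that the trinomial distribution has no covariance stabilizing transformation. Hougaard (1982) gave differential equations for a family of parametrizations, one of which removes the skewness. Kass (1984) identified their solutions with the affine coordinates of the $\alpha$-connections. The relevant connection is curved for the multinomial distribution when $d\ge2$, see Amari (1985), so these equations have no solution.

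This does not answer our question. Affine coordinates make all $d^2(d+1)/2$ connection coefficients vanish. The condition $S=0$ involves only their $\binom{d+2}{3}$ totally symmetric combinations, and it is compatible with curvature. For instance, with $T=0$ and the curved metric $|dy|^2+(y_1dy_2-y_2dy_1)^2$, the second expression in (1.3) vanishes identically. The following theorem settles the multinomial case.

**Theorem 2.1** (No symmetrizing transformation). *If $d\ge2$, no nonempty open subset of $\mathcal S$ carries a symmetrizing chart. Equivalently, for every $C^2$ chart, the cubic form $S$ is nonzero on a dense open subset of the domain.*

The proof first shows that a local solution would extend to the whole simplex. A maximum principle then shows that it induces a solution on a face, which reduces the problem to $d=2$. The extension rests on the following Euclidean statement, which is also used in Section 3.

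**Proposition 2.2.** *Let $U\subseteq\mathbb R^d$ be open and connected, and let $\Psi:U\to\mathbb R^d$ be a smooth local diffeomorphism. If $\partial_h\Psi\cdot\partial_h^2\Psi=0$ for all $h\in\mathbb R^d$, then $\Psi$ is affine.*

## 3. Applications

We first use these two results, which are proved in Section 4, to find the best rate at which a normal experiment on $\mathbb R^d$ can approximate the multinomial experiment. We then check that the restrictions on the dimension are needed.

### 3.1. The Le Cam distance to the nearest normal experiment

For $R>1$, let $\Theta_R:=\{p\in\mathcal S:\max_ip_i\le R\min_ip_i\}$, and let $\mathscr P_N$ be the experiment $\{\mathrm{Multinomial}(N,p)\}_{p\in\Theta_R}$. The deficiency of $\{P_p\}$ with respect to $\{Q_p\}$ is $\inf_{\mathsf K}\sup_p\|\mathsf KP_p-Q_p\|$, where $\mathsf K$ ranges over Markov kernels and $\|\cdot\|$ is the total variation distance. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

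Let $\mathfrak N_d$ be the class of all experiments indexed by $\Theta_R$ whose laws are normal distributions on $\mathbb R^d$, possibly degenerate. No continuity or measurability in $p$ is assumed.

For the member of $\mathfrak N_d$ that has the multinomial means and covariances, Carter (2002, Theorem 1) proved that $\Delta\le C_R(d+1)\log(d+1)/\sqrt N$, and Ouimet (2021) removed the logarithm. The lower bounds of Ray & Schmidt-Hieber (2018) for density estimation, and of Vuursteen (2024) for multinomial data with many cells, concern one prescribed Gaussian experiment. The next result covers the whole class.

**Theorem 3.1** (Exact order of the Le Cam distance). *For every $d\ge2$ and $R>1$, there are $c,C\in(0,\infty)$ such that, for all large $N$,*
$$\frac{c}{\sqrt N}\le\inf_{\mathscr G\in\mathfrak N_d}\Delta(\mathscr P_N,\mathscr G)\le\frac{C}{\sqrt N}.$$

Write $\varepsilon:=N^{-1/2}$, and fix a closed Fisher ball $\mathcal B$, with center $p^\circ$ and radius $\varrho\le1$, in the interior of $\Theta_R$. The following lemma turns a better approximation into almost symmetrizing maps.

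**Lemma 3.2.** *Suppose that $\mathscr G_N\in\mathfrak N_d$ and $\Delta(\mathscr P_N,\mathscr G_N)=o(\varepsilon)$ along a subsequence. Along that subsequence, there are numbers $\eta_N\to0$ and smooth local diffeomorphisms $\mu_N$, from a neighborhood of $\mathcal B$ to $\mathbb R^d$, with the following property. If $\sigma:[0,1]\to\mathcal B$ is a path such that $\mu_N\circ\sigma$ is affine and $M:=\max|\dot\sigma|\le1$, then*
$$\Big|\,|\dot\sigma(1)|^2-|\dot\sigma(0)|^2+\frac13\int_0^1T(\dot\sigma(s))\,ds\Big|\le\eta_NM^2.\tag{3.1}$$

*Proof.* Write the laws of $\mathscr G_N$ as $\mathrm{Normal}(m_p,\varepsilon^2C_p)$. All estimates below are uniform for $p$ in a slightly larger ball and for bounded $x,y,u\in V_p$. By Lemma A.1 and connectedness, these laws have a common affine support. We identify it with $\mathbb R^{d'}$, where $d'\le d$.

Fix $p$, and let $p_x:=pe^{\varepsilon x}/\mathsf Ee^{\varepsilon x}$. Choose affine coordinates in which $m_p=0$ and $C_p=I$, and write $m_{p_x}=\varepsilon z_x$ and $C_{p_x}=I+F_x$. Lemma A.1, applied to the pairs $(p_x,p_y)$, gives
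$$F_x=o(\varepsilon^{1/4}),\qquad |z_x-z_y|^2=|x-y|^2+o(1),\qquad (F_x-F_y)(z_x-z_y)=o(\varepsilon^{1/2}).$$
The map $x\mapsto z_x$ therefore sends an orthonormal basis of $V_p$ to asymptotically orthonormal vectors. Hence $d'=d$, and these vectors span the sample space. This is where the dimension is used.

Since $F_xz_x=o(\varepsilon^{1/2})$, we also have $F_xz_y+F_yz_x=o(\varepsilon^{1/2})$. Thus $z_u^\top F_xz_y$ is symmetric in $(u,y)$ and, up to $o(\varepsilon^{1/2})$, antisymmetric in $(x,y)$. Applying the two transpositions alternately, three times each, shows that it is $o(\varepsilon^{1/2})$. It follows that $F_x=o(\varepsilon^{1/2})$. Inserting this in Lemma A.1 and polarizing, we find a linear isometry $O_p:V_p\to\mathbb R^d$ such that
$$F_x=o(\varepsilon^{1/2}),\qquad z_x=O_px+o(\varepsilon^{1/2}),\qquad z_x^\top(C_{p_x}^{-1}-C_p^{-1})z_x=-\tfrac{\varepsilon}{3}T(x)+o(\varepsilon).\tag{3.2}$$

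Return to the original coordinates, and measure vectors near $m_p$ in the norm defined by $C_p^{-1}$. By (3.2), within any distance $O(\varepsilon)$ of $p$, the map $m$ agrees up to $o(\varepsilon^{3/2})$ with a map $\ell_p$ that is affine in the natural parameter and whose differential at $p$ is an isometry. For neighboring base points, the differentials of these affine maps must then agree up to $o(\varepsilon^{1/2})$.

Glue finitely many of the $\ell_p$ by a smooth partition of unity with supports of radius $\varepsilon$, bounded overlap, and gradients $O(1/\varepsilon)$. The resulting map $\mu_N$ satisfies
$$\mu_N-m=o(\varepsilon^{3/2}),\qquad d\mu_N-d\ell_p=o(\varepsilon^{1/2})\tag{3.3}$$
within distance $\varepsilon$ of each $p\in\mathcal B$. In particular, it is a local diffeomorphism.

Now let $\mu_N(\sigma(s))=y+sh$. By (3.3), $|\dot\sigma(s)|^2=h^\top C_{\sigma(s)}^{-1}h+o(M^2)$. If $M\le\varepsilon$, then (3.1) follows from $F_x=o(1)$.

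Otherwise, divide $[0,1]$ into $J:=\lceil M/\varepsilon\rceil$ equal intervals. On each of them, $\sigma$ goes from some $p$ to some $p_x$, with $\dot\sigma=J\varepsilon\{x+o(1)\}$, and the increment of $m$ is $h/J+o(\varepsilon^{3/2})$. The first and third relations in (3.2) give
$$J^{-2}h^\top(C_{p_x}^{-1}-C_p^{-1})h=-\tfrac13\varepsilon^3T(x)+o(\varepsilon^3).$$
Multiply by $J^2$ and sum over the intervals. The left-hand side telescopes, and the total error is $o(J^3\varepsilon^3)=o(M^3)$. This proves (3.1). ∎

*Proof of Theorem 3.1.* The upper bound is Carter's. If the lower bound fails, Lemma 3.2 applies along a subsequence. We derive a contradiction by a rescaling argument, modeled on the harmonic radius argument of Anderson (1990).

After composing with an affine map, assume that $\mu_N(p^\circ)=0$ and that $d\mu_N(p^\circ)$ is an isometry. Consider the radii $r\le\varrho/10$ such that $\mu_N$ has a smooth right inverse $\Psi_N$ on $\{|y|<r\}$, with $\Psi_N(0)=p^\circ$, for which the pulled-back Fisher metric $g_N$ satisfies $\frac12I\le g_N\le2I$. Let $r_N>0$ be their supremum, and assume that $r_N$ converges.

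Divide all lengths by $r_N$, replace $T$ by $r_N^{-2}T$, and use normal coordinates at $p^\circ$. By (3.1), Lemma A.3 applies. If $\lim r_N>0$, a local inverse of the limit map is a symmetrizing chart by (1.3). This contradicts Theorem 2.1.

If $r_N\to0$, the limit target is Euclidean and the limit cubic form is zero. The limit map is affine by Proposition 2.2, so $g_N\to I$ uniformly on $\{|y'|\le r_N/2\}$.

For such a point $y'$ and for $|y|<2r_N$, lift the segment $[y',y]$ through $\mu_N$, starting at $\Psi_N(y')$. As long as the speed of the lift has not doubled, (3.1) applied to subsegments shows that it is $1+o(1)$ times the initial speed. Thus the whole lift exists and stays near $p^\circ$. Its endpoint depends continuously on $y'$ and lies in the discrete set $\mu_N^{-1}(y)$, so it does not depend on $y'$.

This extends $\Psi_N$ to $\{|y|<2r_N\}$, and
$$g_{N,y}(y-y',y-y')=\{1+o(1)\}\,|y-y'|^2$$
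uniformly in $y$ and $y'$. Varying $y'$ shows that $g_N\to I$ uniformly on the larger ball, which contradicts the definition of $r_N$. ∎

### 3.2. The role of the dimension

The following calculation is included only to delimit Theorem 3.1. It also explains why comparing parameters two at a time cannot be enough to prove that theorem.

**Proposition 3.3.** *The distance from $\mathscr P_N$ to $\mathfrak N_{d+1}$ is $O(N^{-1})$. If $d=1$, so is the distance to $\mathfrak N_1$.*

*Proof.* Let $K$ consist of the first $d$ counts. Let $f$ be the expansion (1.2) in the chart $(p_1,\dots,p_d)$, without its remainder, viewed as a smooth function of $k\in\mathbb R^d$. By (1.1), Taylor's formula and Hoeffding's inequality, $\sum_k|p_N(k)-f(k)|=O(N^{-1})$ uniformly on $\Theta_R$.

Add to $K$ an independent vector $U$ with density $\prod_i(1-|u_i|)_+$. The density of $K+U$ is the multilinear interpolant of $p_N$. Conversely, sending $y\in\mathbb R^d$ to $k$ with probability $\prod_i(1-|y_i-k_i|)_+$ replaces $f$ by its local averages. Both operations reproduce affine functions, so the errors involve second derivatives of $f$ and are $O(N^{-1})$ in total variation. Thus $\mathscr P_N$ is within $O(N^{-1})$ of the experiment that observes the vector $\tilde p$ whose first $d$ coordinates are $(K+U)/N$ and whose sum is one.

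After a smooth change of variables, the standardized density is still, up to $O(N^{-1})$ in $L^1$, a normal density times $1+N^{-1/2}(\text{linear}+\text{cubic})$. The cubic term is minus the cubic Taylor term of the rate function. If it vanishes, a shift of the mean gives a normal law within $O(N^{-1})$. For $d=1$, this happens with (2.1).

For general $d$, take an independent $W\sim\mathrm{Normal}(1,1/(9N))$ and observe $Y:=W\tilde p^{2/3}\in\mathbb R^{d+1}$. Outside an exponentially unlikely event, $Y$ determines $(\tilde p,W)$. Put $e:=(\tilde p/p)^{2/3}-1$ and $s:=Y/p^{2/3}-1=W(1+e)-1$. Then $\mathrm{KL}(\tilde p\|p)=\frac98|e|^2+O(|e|^4)$ and $\mathsf Ee=-\frac14|e|^2+O(|e|^3)$. Hence the rate function is
$$\mathrm{KL}(\tilde p\|p)+\tfrac92(W-1)^2=\tfrac98|\Pi s|^2+\tfrac92(\mathsf Es)^2+O(|s|^4),$$
which has no cubic term. ∎

### 3.3. Other potential applications

The constant $c$ in Theorem 3.1 comes from compactness, and we do not determine how it depends on $d$. The argument of Section 3.1 uses little beyond the exponential form of the model. It should reduce the same problem for other exponential families to the existence of a symmetrizing chart.

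## 4. Proofs

By Lemma A.2, symmetrizing charts are smooth. The Levi-Civita connection of the Fisher metric is $D_yx=\Pi(\partial_yx+\frac12xy)$. The $\alpha$-connection mentioned in Section 2 is
$$\nabla_yx:=D_yx+\tfrac16\Pi(xy)=\Pi\delta_yx,\qquad\text{where } \delta_yf:=\partial_yf+\tfrac23yf.$$
Given a chart and constant fields $x,y,z$, put
$$a_{xy}:=\delta_yx,\qquad b_{xyz}:=\delta_za_{xy},\qquad A:=\Pi a.$$
The tensors $a$ and $b$ are symmetric, because they are $\frac32p^{-2/3}$ times the second and third derivatives of $p^{2/3}$. The flat connection of the chart is $\nabla-A$, and $S=0$ means that
$$\langle x,A_{yz}\rangle+\langle y,A_{zx}\rangle+\langle z,A_{xy}\rangle=0.\tag{4.1}$$
We call a smooth field $A$ of symmetric bilinear maps $V_p\times V_p\to V_p$ a *solution* if (4.1) holds and $\nabla-A$ is flat. Locally, solutions correspond to symmetrizing charts up to affine maps.

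The indices $j,k$ refer to an orthonormal basis $(e_j)$ of $V_p$. Let $A_y$ be the operator $x\mapsto A_{yx}$, and let $H:=\sum_jA_{jj}$. Define a symmetric trilinear map $B$ by
$$\langle y,B_{xxx}\rangle:=-\langle A_{xx},A_{xy}\rangle .$$
After polarization, this form is symmetric in all four arguments. Together with (4.1), this gives
$$\begin{gathered}\operatorname{tr}A_y=-\tfrac12\langle H,y\rangle,\qquad \sum_j\operatorname{tr}(A_j^2)=-\tfrac12|A|^2,\\ \sum_{j,k}\langle A_{jk},B_{zjk}\rangle=0,\qquad \sum_j\langle y,B_{yjj}\rangle=-\tfrac13\langle H,A_{yy}\rangle-\tfrac23|A_y|^2.\end{gathered}\tag{4.2}$$
For vector-valued symmetric bilinear forms $f$ and $h$, set
$$[f,h]_{x,u}:=\langle f_{xx},h_{uu}\rangle-2\langle f_{xu},h_{xu}\rangle+\langle f_{uu},h_{xx}\rangle,$$
$$\{f,h\}:=\tfrac12\sum_{j,k}[f,h]_{e_j,e_k}=\sum_{j,k}\big(\langle f_{jj},h_{kk}\rangle-\langle f_{jk},h_{jk}\rangle\big).$$
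We write $b_z$ for the bilinear form $b_{z\,\cdot\,\cdot}$, and likewise for other trilinear maps.

**Lemma 4.1.** *Every solution satisfies*
$$\mathsf Ea_{xy}=-\tfrac13\langle x,y\rangle,\qquad \mathsf Eb_{xxx}=\tfrac19T(x),\tag{4.3}$$
$$\langle y,b_{xxx}\rangle=-\langle a_{xx},a_{xy}\rangle-\tfrac13\langle a_{xx},xy\rangle+\tfrac23\langle a_{xy},x^2\rangle,\tag{4.4}$$
$$(\nabla_zA)_{xy}=\Pi b_{xyz}+\tfrac29\langle x,y\rangle z-A_yA_{xz}-A_xA_{yz},\tag{4.5}$$
$$2[a^*,b_z]_{x,u}=[b^*_z,a]_{x,u},\tag{4.6}$$
*where $a^*_{xy}:=a_{xy}-\frac13xy$ and $b^*_{xyz}:=b_{xyz}-\frac13(xa_{yz}+ya_{zx}+za_{xy})+\frac13xyz$. Moreover, $H$ is locally the gradient of a function $\varphi$, and*
$$(\nabla d\varphi)(y,z)=-2\sum_j\langle e_j,b_{jyz}\rangle-\tfrac49\langle y,z\rangle+2\operatorname{tr}(A_yA_z)-\langle H,A_{yz}\rangle.\tag{4.7}$$

*Proof.* We use constant fields and the rules
$$\partial_y\mathsf Ef=\mathsf E\delta_yf+\tfrac13\langle y,f\rangle,\qquad \partial_y\langle f,h\rangle=\langle\delta_yf,h\rangle+\langle f,\delta_yh\rangle-\tfrac13\mathsf E[yfh].$$
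Differentiating $\mathsf Ex=0$ twice gives (4.3). For (4.4), apply $\partial_x$ to $\langle y,a_{xx}\rangle+2\langle x,a_{xy}\rangle=0$, and subtract $2\partial_y\langle x,a_{xx}\rangle=0$. For (4.5), apply $\Pi\delta_z$ to $A_{xy}=a_{xy}+\frac13\langle x,y\rangle$, and use $\nabla_zx=A_{xz}$.

By (4.2), the trace of (4.5) over $x$ shows that the covariant derivative of the one-form $\langle H,\cdot\rangle$ is the right-hand side of (4.7). This is symmetric in $y$ and $z$, so the one-form is closed.

For (4.6), we use the Saint-Venant operator of elasticity,
$$\mathcal Lf:=\partial_u^2f_{xx}-2\partial_x\partial_uf_{xu}+\partial_x^2f_{uu}.$$
For scalar functions $\xi$ and $\psi$, let $[\xi,\psi]:=\partial_x^2\xi\,\partial_u^2\psi-2\,\partial_x\partial_u\xi\,\partial_x\partial_u\psi+\partial_u^2\xi\,\partial_x^2\psi$. The product rule gives
$$\mathcal L(\xi\,\partial^2\psi)=[\xi,\psi],\qquad \mathcal L(d\xi\otimes d\psi+d\psi\otimes d\xi)=-2[\xi,\psi].$$
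Put $\zeta:=p^{1/3}$ and $v:=p^{2/3}$. By polarizing (1.3),
$$\sum_i\big(\partial_z\zeta_i\,\partial^2v_i+d\zeta_i\otimes d\partial_zv_i+d\partial_zv_i\otimes d\zeta_i\big)=0 .$$
Hence $\sum_i[\partial_z\zeta_i,v_i]=2\sum_i[\zeta_i,\partial_zv_i]$. This is (4.6), because $a^*$ and $b^*$ are $3/\zeta$ times the second and third derivatives of $\zeta$. ∎

*Proof of Proposition 2.2.* Identify tangent vectors through $d\Psi$, and let $A$ and $b$ be the second and third derivatives of $\Psi$. The preceding calculation applies with $\zeta=v=\Psi$, and no coordinatewise products or projections occur. It gives $b=B$, $\{A,B_z\}=0$, and (4.7) without the term $\frac49\langle y,z\rangle$. Taking $z=H$ and using (4.1) and (4.2), we get
$$0=\{A,B_H\}=-\tfrac13\langle H,A_{HH}\rangle-\tfrac23|A_H|^2=-\tfrac23|A_H|^2 .$$
Therefore $|H|^2=-2\operatorname{tr}A_H=0$ everywhere. The trace of (4.7) now reads $0=\frac43|A|^2-|A|^2$, so $A=0$. ∎

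**Lemma 4.2** (Extension). *Every germ of a solution extends to a solution on $\mathcal S$, and $|A|\le C_d\,\tau$, where $\tau:=(\min_ip_i)^{-1/2}$.*

*Proof.* Since $|fh|\le\tau|f||h|$, equations (4.3)–(4.5) have the form $DA=\mathcal F(p,A)$, where $\mathcal F$ is analytic in $p$, quadratic in $A$, and $O((|A|+\tau)^2)$. Solve this equation along the geodesics from $p$. On a ball of radius $c/(|A(p)|+\tau(p))$, we obtain an analytic field that is bounded by $2(|A(p)|+\tau(p))$ and agrees with $A$ near $p$. By analyticity, it is a solution on the whole ball.

Suppose that $|A(p)|/\tau(p)\to\infty$ along a sequence of germs, and multiply lengths by $|A(p)|$. On balls of a fixed radius, the metrics converge smoothly to the Euclidean metric, and $\nabla-D$ converges smoothly to zero. The fields $A$ are bounded together with all their derivatives. A subsequential limit satisfies (4.1), has norm one at the center, and defines a flat connection $D-A$. The inverse of an affine chart for this connection contradicts Proposition 2.2.

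This proves the bound. Every germ therefore extends to a ball of radius $c'/\tau(p)$, and hence along every path in $\mathcal S$. Since $\mathcal S$ is simply connected, the monodromy theorem completes the proof. ∎

We now study a solution near a face. Write $p=((1-q)p',q)$, where $0<q\le\frac12$ and $p'$ ranges over a compact subset of the open face. Set
$$r:=\sqrt{q/(1-q)},\qquad t:=1/r,\qquad n:=(-r,\dots,-r,t).$$
The unit field $n$ is tangent to the segments $p'=\text{const}$, and $\partial_nr=(1+r^2)/2$. Tangent vectors $u\perp n$ are those with $u_{d+1}=0$; we call them *horizontal*. We have $n^2=1+(t-r)n$ and $nu=-ru$. Hence, with $\hat f:=\langle n,f\rangle$,
$$fh=t\hat f\hat h\,n+O(|f||h|).\tag{4.8}$$

Let $\Lambda:=(1+|A|^2)^{1/2}$, which is $O(t)$ by Lemma 4.2. Let $w:=A_{nn}$, and let $P$ be the restriction of the bilinear form $\hat A$ to horizontal vectors, also viewed as an operator. By (4.1), $w$ is horizontal and
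$$\hat A_{nu}=-\tfrac12\langle w,u\rangle,\qquad \langle u,A_{nu}\rangle=-\tfrac12P_{uu},\qquad \operatorname{tr}P=\hat H,\qquad |A_n|^2\ge\tfrac54|w|^2.\tag{4.9}$$
By (4.3), (4.4) and (4.8),
$$\Pi b=B+tL+O(\Lambda),\qquad \mathsf Eb=O(t),\tag{4.10}$$
where $L$ is symmetric and $\langle y,L_{xxx}\rangle:=-\frac13\hat A_{xx}\hat x\hat y+\frac23\hat A_{xy}\hat x^2$. For horizontal $u$, polarization and (4.9) give
$$\begin{gathered}L_{nnn}=-\tfrac13w,\qquad L_{nnu}=\tfrac29Pu,\qquad L_{nuu}=-\tfrac19P_{uu}\,n,\qquad L_{uuu}=0,\\ \sum_{j,k}\langle A_{jk},L_{njk}\rangle=-\tfrac13(|w|^2+|P|^2).\end{gathered}\tag{4.11}$$

**Lemma 4.3.** *Let $d\ge2$, and let $A$ be a solution on $\mathcal S$. There is a sequence of points, converging to a point of the open face, along which $|A|/t\to0$.*

*Proof.* Let $\mathcal K$ be a closed ball in the open face. Let $\rho\ge0$ be a smooth function equal to $0$ at its center and to $1$ on its boundary. Put $\ell:=\log(1/q)$, so that $\partial_y\ell=-t\hat y$. Since $|H|=O(t)$, we have $|\varphi|\le C_0\ell$ for $p'\in\mathcal K$ and $\ell\ge1$. For large $J$, the function
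$$\varphi-6C_0\big\{(\ell-2J)^2/J+J\rho(p')\big\}$$
therefore attains its maximum over $\{J\le\ell\le3J,\ p'\in\mathcal K\}$ at an interior point.

Note that $(\nabla d\log p_i)(y,y)=-\frac23y_i^2-\frac13|y|^2$ and that $J=o(t)$. At the maximum point, the first and second order conditions give, for a bounded number $\eta=\eta(J)$,
$$H=\eta tn+o(t),\qquad (\nabla d\varphi)(y,y)\le-\tfrac23\eta t^2\hat y^2+o(t^2)|y|^2.\tag{4.12}$$
Use orthonormal bases containing $n$, and let $J\to\infty$ along a subsequence such that $\eta$ and $A/t$ converge. For the rest of this proof, $\eta$ and $A$ denote the limits, and $H,B,L,w,P$ are formed from this $A$. Thus $H=\eta n$, and we must show that $A=0$.

By (4.2), (4.7) and (4.10), the inequality in (4.12) becomes
$$\tfrac43|A_y|^2+2\operatorname{tr}(A_y^2)-\tfrac13\langle H,A_{yy}\rangle-2\sum_j\langle e_j,L_{jyy}\rangle\le-\tfrac23\eta\hat y^2 .$$
The last sum equals $\frac29\eta$ for $y=n$, and $-\frac19P_{uu}$ for horizontal $y=u$. First sum over a basis. Then take $y=n$ and use $\operatorname{tr}(A_n^2)\ge-|A_n|^2$. We obtain, respectively,
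$$|A|^2\le\eta\big(\eta-\tfrac43\big),\qquad |A_n|^2\ge\tfrac13\eta.\tag{4.13}$$

Next, take $z=n$ in (4.6), sum over $x$ and $u$ in a basis, and divide by $t^3$. By (4.8) and (4.10), the limit is
$$\{A-\tfrac23\nu,\,B_n+L_n\}+\tfrac13\{\chi-\nu,A\}=0,$$
where $\nu_{xy}:=\hat x\hat y\,n$ and $\chi_{xy}:=(\hat A_{xy}+\hat x\hat A_{ny}+\hat y\hat A_{nx})\,n$. From (4.2), (4.9) and (4.11),
$$\begin{aligned}\{A-\tfrac23\nu,B_n\}&=-\tfrac23\big(\eta-\tfrac23\big)|A_n|^2-\tfrac23|w|^2,\\ \{A-\tfrac23\nu,L_n\}&=-\tfrac19\eta\big(\eta-\tfrac23\big)+\tfrac13(|w|^2+|P|^2),\\ \{\chi-\nu,A\}&=\eta^2-\eta-|w|^2-|P|^2.\end{aligned}$$
The terms in $P$ cancel, and we are left with
$$\tfrac13\eta\big(\eta-\tfrac76\big)=\big(\eta-\tfrac23\big)|A_n|^2+|w|^2.\tag{4.14}$$

If $\eta>0$, then $\eta\ge\frac43$ by (4.13). The right-hand side of (4.14) is then at least $\frac13\eta(\eta-\frac23)$, which exceeds the left-hand side.

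If $\eta<0$, then (4.9) and (4.13) bound the right-hand side above by $\frac16|w|^2\le\frac16\eta(\eta-\frac43)$. This is smaller than the left-hand side.

Hence $\eta=0$, and $A=0$ by (4.13). ∎

**Lemma 4.4.** *Under the same assumptions, $|A|=O(1)$, $|P|=O(r)$ and $|D_uA|=O(|u|)$ for horizontal $u$, uniformly for small $q$ and for $p'$ in some ball of the open face.*

*Proof.* Take $z=x=n$ and a horizontal unit vector $u$ in (4.6). By (4.8), (4.10) and (4.11), the two sides are
$$-\tfrac23t\,\hat b_{nuu}+O(t\Lambda^2)=\tfrac2{27}t^2P_{uu}+O(t\Lambda^2)\qquad\text{and}\qquad\tfrac13t^2P_{uu}+O(t\Lambda^2).$$
Therefore $t|P|=O(\Lambda^2)$. By (4.5) and the relation between $\nabla$ and $D$, for unit vectors $x,y,z$,
$$(D_zA)_{xy}=tL_{xyz}-\tfrac t6\hat z\,(\hat A_{xy}n-\hat xA_{ny}-\hat yA_{nx})+O(\Lambda^2).$$
For horizontal $z$, this is $O(t|P|+\Lambda^2)=O(\Lambda^2)$. For $z=n$, equations (4.9) and (4.11) give
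$$\langle A,D_nA\rangle=t\big(\tfrac13|A_n|^2-\tfrac5{12}|w|^2-\tfrac12|P|^2\big)+O(\Lambda^3)\ge-C\Lambda^3.$$
Thus $1/\Lambda$ decreases at most at a bounded rate along horizontal paths, and along normal paths directed toward the face. The normal distance to the face is at most $2r$, and Lemma 4.3 provides points where $r\Lambda$ is arbitrarily small. Start from such a point, move a short distance horizontally, and then move toward the face. Along all these paths, $1/\Lambda$ stays bounded below, and the three bounds follow. ∎

*Proof of Theorem 2.1.* By Lemma 4.2, it suffices to rule out a solution on $\mathcal S$. Suppose that one exists, and work in the region given by Lemma 4.4.

*Reduction to $d=2$.* Let $d\ge3$. Identify each level set of $q$ with the face by means of $p'$. The induced metric is a constant multiple of the Fisher metric of the face, and the horizontal part of $\nabla$ is the corresponding connection $\nabla'$ of the face. The horizontal parts $A^q$ of $A$ satisfy (4.1). By Lemma 4.4 and $D_un=-\frac r2u$, they are uniformly bounded and uniformly Lipschitz.

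For horizontal fields $u$ and $u'$, the normal component of $(\nabla-A)_uu'$ is $\frac r3\langle u,u'\rangle-P_{uu'}=O(r)$, whereas $(\nabla-A)_un=-\frac23ru-A_{nu}$ is bounded. Since $\nabla-A$ is flat, the Gauss equation shows that the curvature of $\nabla'-A^q$ is $O(r)$.

Let $A^0$ be a uniform subsequential limit as $q\to0$. Parallel transport for $\nabla'-A^0$ does not depend on the path. This connection has no torsion, so a parallel coframe is closed and integrates to a $C^2$ chart of the face. The chart is symmetrizing by (4.1). By induction, we may assume that $d=2$.

*The case $d=2$.* Let
$$u:=(1-q)^{-1/2}\big(\sqrt{p_2'/p_1'},\,-\sqrt{p_1'/p_2'},\,0\big),\qquad\gamma:=T(u).$$
Then $\partial_n\gamma=\frac r2\gamma$, and the Lie bracket of $n$ and $u$ is $\frac r2u$. By (4.1), there are functions $\alpha$ and $\beta$ with
$$A_{nn}=2\alpha u,\qquad A_{nu}=-\alpha n-\beta u,\qquad A_{uu}=2\beta n.$$
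In the frame $(n,u)$, the connection matrices of $\nabla-A$ are
$$M_n=\begin{pmatrix}(t-r)/6&\alpha\\-2\alpha&\beta-r/6\end{pmatrix},\qquad M_u=\begin{pmatrix}\alpha&r/3-2\beta\\\beta-2r/3&\gamma/6\end{pmatrix}.$$
Flatness means that $\partial_nM_u-\partial_uM_n+M_nM_u-M_uM_n=\frac r2M_u$. With $\theta:=\alpha^2-\alpha\gamma/6$, this is the system
$$\begin{aligned}\partial_n\alpha&=3\alpha\beta+\tfrac12r\alpha,&\qquad3\,\partial_n\beta&=\tfrac29-4\theta-\tfrac56t\beta+\tfrac16r\beta+5\beta^2,\\ \partial_u\beta&=3\alpha\beta,&3\,\partial_u\alpha&=\tfrac29+5\theta+\tfrac23t\beta+\tfrac53r\beta-4\beta^2.\end{aligned}$$

Lemma 4.4 gives $\alpha=O(1)$ and $\beta=O(r)$. By the first line, $\alpha$ converges uniformly as $r\to0$, and
$$\partial_r(r^{5/9}\beta)=\tfrac23r^{5/9}\big\{\tfrac29-4\theta+O(r^2)\big\}.$$
Integrating from $0$, we see that $t\beta$ converges uniformly to $\lambda:=\frac37(\frac29-4\theta)$. Here and below, $\alpha,\gamma,\theta$ denote the limits on the edge. Let primes denote derivatives in arc length along the edge. The second line of the system and the definitions of $\gamma$ and $\lambda$ give
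$$\alpha'=\tfrac16-\tfrac34\lambda,\qquad\lambda'=3\alpha\lambda,\qquad\gamma'=-2-\tfrac12\gamma^2,\qquad \alpha\gamma=G:=6\alpha^2-\tfrac13+\tfrac72\lambda.$$
Eliminating $\gamma$, we find
$$\alpha G'-\alpha'G+2\alpha^2+\tfrac12G^2=0 .$$
After substituting for $\alpha'$ and $\lambda'$, this reads $Q(\alpha^2,\lambda)=0$ for a polynomial $Q$ with $Q(0,0)=\frac19$.

If $\lambda$ is not constant, then $\alpha^2=\frac19\log|\lambda|-\frac12\lambda+\text{const}$ on an interval where $\lambda'\neq0$. This would make the logarithm an algebraic function.

If $\lambda\equiv0$, then $\alpha'=\frac16$. So $Q(\cdot,0)$ vanishes identically, which contradicts $Q(0,0)=\frac19$.

If $\lambda$ is a nonzero constant, then $\alpha\equiv0$. The equation for $\alpha'$ gives $\lambda=\frac29$, whereas $G=0$ gives $\lambda=\frac2{21}$.

All three cases are impossible, which proves the theorem. ∎

## Appendix A. Technical lemmas

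The first lemma extracts the skewness of a pair of normal laws from a bound on the Le Cam distance. It is used in the proof of Lemma 3.2.

**Lemma A.1.** *Let $\varepsilon=N^{-1/2}$, let $p=p(N)$ stay in a compact subset of $\mathcal S$, and let $p'=pe^{\varepsilon x}/\mathsf Ee^{\varepsilon x}$ with $x\in V_p$ bounded. Suppose that the pair of multinomial laws with parameters $p,p'$ is at Le Cam distance $o(\varepsilon)$ from a pair $\mathrm{Normal}(m,\varepsilon^2C)$, $\mathrm{Normal}(m',\varepsilon^2C')$ on $\mathbb R^d$.*

*Then, for large $N$, the normal laws have the same support. In affine coordinates on this support such that $C+C'=2I$, the quantities $z:=(m'-m)/\varepsilon$ and $F:=C'-C$ satisfy*
$$|Fz|^2+|F|^4=o(\varepsilon),\qquad |z|^2=|x|^2+O(\varepsilon+|F|^2),\qquad z^\top Fz=\tfrac\varepsilon3T(x)+O(|F|^3)+o(\varepsilon).$$

*Proof.* The total variation distance within the multinomial pair stays away from $1$, so the same is true of the normal pair. Hence the supports agree. Moreover, $z$ is bounded and the eigenvalues of $F$ stay in a compact subset of $(-2,2)$.

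For a pair of densities $f,f'$, let $\kappa(\xi):=\int f^{1/2-i\xi}f'^{\,1/2+i\xi}$ for $\xi\in\mathbb R$, so that $|\kappa|\le1$. Take $\psi\in C_c^\infty(\mathbb R)$, write $\psi(s)=\int\tilde\psi(\xi)e^{i\xi s}d\xi$, and put $\phi(s):=\sqrt s\,\psi(\log s)$. Then
$$\int\tilde\psi\,\kappa\,d\xi=\int f\,\phi(f'/f)=-\int_0^\infty\phi''(s)\Big(\int\min\{f',sf\}\Big)ds.$$
The inner integral is a Bayes risk for testing, which differs by at most $(1+s)\Delta$ between two experiments. Denoting the normal and multinomial pairs by the subscripts $G$ and $P$, we obtain
$$\int\tilde\psi\,(\kappa_G-\kappa_P)\,d\xi=o(\varepsilon)\qquad\text{for each }\psi.\tag{A.1}$$
These functions $\tilde\psi$ are dense in the Schwartz space.

With $\omega:=i\xi$, Gaussian integration gives
$$-2\log\kappa_G=(\tfrac14-\omega^2)\,z^\top(I-\omega F)^{-1}z+\log\frac{\det(I-\omega F)}{\det(I-F/2)^{1/2+\omega}\det(I+F/2)^{1/2-\omega}}.\tag{A.2}$$
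For small $\varepsilon|\xi|$, the cumulant expansion gives
$$-2\log\kappa_P=(\tfrac14-\omega^2)\big\{|x|^2+\tfrac\varepsilon2T(x)+\tfrac\varepsilon3T(x)\omega+O(\varepsilon^2(1+|\xi|)^2)\big\}.$$
By (A.1), every subsequential limit of (A.2) is a polynomial in $\omega$. A nonzero limiting eigenvalue of $F$ would produce a logarithmic singularity, so $F\to0$. For small $|F|(1+|\xi|)$, we can then expand (A.2) as
$$-2\log\kappa_G=(\tfrac14-\omega^2)\big\{c_0+c_1\omega+c_2\omega^2+O(|F|\,c_2(1+|\xi|)^3)\big\},$$
where
$$c_0=|z|^2+\tfrac12\operatorname{tr}F^2+\tfrac1{16}\operatorname{tr}F^4,\qquad c_1=z^\top Fz+\tfrac13\operatorname{tr}F^3,\qquad c_2=|Fz|^2+\tfrac14\operatorname{tr}F^4.$$

The quantity
$$\rho:=\big|c_0-|x|^2-\tfrac\varepsilon2T(x)\big|+\big|c_1-\tfrac\varepsilon3T(x)\big|+c_2$$
tends to zero, and it suffices to show that $\rho=o(\varepsilon)$. Suppose instead that $\rho\ge c\varepsilon$ along a subsequence. Since $|F|=O(\rho^{1/4})$, the two expansions give $|\kappa_G-\kappa_P|\le C\rho(1+|\xi|)^4$ for $|\xi|\le\rho^{-1/6}$. For larger $|\xi|$, we have $|\kappa_G-\kappa_P|\le2\le2\rho|\xi|^6$.

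Along a further subsequence, $(\kappa_G-\kappa_P)/\rho$ converges pointwise to a nonzero polynomial times a positive continuous function. By dominated convergence and (A.1), this limit is zero, a contradiction. ∎

The next lemma provides the regularity needed in Section 4 and in Lemma A.3. It uses the following theorem of Taylor (2006): *if $s>0$ is not an integer, a distance-preserving homeomorphism between open subsets of $\mathbb R^d$ with $C^s$ Riemannian metrics is a $C^{s+1}$ diffeomorphism that pulls back one metric to the other.*

**Lemma A.2.** *Let $\Psi$ be a $C^{3/2}$ local diffeomorphism from an open subset of $\mathbb R^d$ into a smooth Riemannian manifold with a smooth cubic form $T$. Let $g$ be the pulled-back metric. If, along all segments,*
$$g_{y+h}(h,h)-g_y(h,h)+\frac13\int_0^1T\big(d\Psi(y+sh)h\big)\,ds=0,\tag{A.3}$$
*then $\Psi$ is smooth. By (1.3), this applies to the inverse of a symmetrizing chart.*

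*Proof.* In the sense of distributions, the total symmetrization of $\partial g$ equals $-\frac13\Psi^*T$. This constant-coefficient operator has an injective symbol, because the product of a nonzero linear form and a nonzero quadratic form is nonzero. If $\Psi\in C^{k+3/2}$, the right-hand side is $C^{k+1/2}$, and Schauder's estimates give $g\in C^{k+3/2}$. Taylor's theorem then gives $\Psi\in C^{k+5/2}$, and we iterate. ∎

The last lemma is the compactness statement used in the proof of Theorem 3.1.

**Lemma A.3.** *Consider a smoothly convergent sequence of Riemannian metrics and cubic forms $T_N$ on the ball of radius $2$ in $\mathbb R^d$, each metric being written in normal coordinates. Let $\Psi_N$ be smooth maps from the unit ball into this ball, with $\Psi_N(0)=0$ and with pulled-back metrics $\frac12I\le g_N\le2I$. Suppose that the left-hand side of (A.3), formed with $\Psi_N$ and $T_N$, is at most $\eta_N|h|^2$ in absolute value, where $\eta_N\to0$.*

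*Then a subsequence of $(\Psi_N,g_N)$ converges locally uniformly to $(\Psi,g)$, where $\Psi$ is a smooth local diffeomorphism with pulled-back metric $g$, and (A.3) holds.*

*Proof.* Take distinct nearby points $y,y'$ in a compact set, and a unit vector $e$. Put $s:=|y-y'|^{1/2}$ and $y'':=y+se$. The direction of $y''-y'$ is $e+O(s)$. Applying the hypothesis on $[y,y'']$ and on $[y',y'']$ gives
$$|g_{N,y}(e,e)-g_{N,y'}(e,e)|\le C(|y-y'|^{1/2}+\eta_N).$$
Along a subsequence, therefore, $g_N\to g\in C^{1/2}$ and $\Psi_N\to\Psi$ locally uniformly.

By lifting geodesics, we see that $\Psi_N$ maps $g_N$-balls of a small, locally uniform radius isometrically onto geodesic balls. This property passes to the limit. By Taylor's theorem, $\Psi$ is a $C^{3/2}$ local diffeomorphism with pulled-back metric $g$.

Along each segment, $d\Psi_N\,h$ converges weakly in $L^2$ to $d\Psi\,h$. The norms, measured with the limit metric, also converge, because $g_N\to g$. The convergence is therefore strong. Since these derivatives are bounded, the cubic integrals converge, and (A.3) holds. Lemma A.2 completes the proof. ∎
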